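# Exact Fidelity–Rate Tradeoff and Exponential Accuracy in the Conversion of Mixed-State Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamaguchi and Tajima showed that metric adjusted quantum geometric tensors determine the optimal rate $R$ of converting one asymmetric state into another with vanishing error. Here we determine the optimal limiting fidelity at every rate. We work in the setting of their formula: a compact Lie group, finite-dimensional states of any rank, and a target that is invariant under every symmetry of the input. The limiting fidelity is a finite-dimensional maximum over Gaussian covariance matrices, constrained by the same tensors. It equals one exactly up to and including $R$, and it is positive at every rate, so there is no strong converse. For $0<R<\infty$, we also prove that the error at rate $(1-\delta)R$ is at most $\mathrm{poly}(n)\,e^{-cn\delta^3}$ with $n$ input copies, improving the known bound $O(n^{-1/2+\kappa})$. A qubit example shows that the power three cannot be lowered. The proofs rest on a Gaussian optimality theorem for displacement-covariant conversion and on an analytic construction of conversion channels.

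## I. Introduction

An asymptotic conversion rate says how much of one resource can be obtained from another when the error must vanish. It does not say how quickly the error vanishes, or how much more can be obtained when some error is tolerated.

In the resource theory of asymmetry, rates were first found for $U(1)$ and other special cases [2,3], and then for pure states under any compact Lie group [4]. Yamaguchi and Tajima [1] solved the mixed-state problem: the rate $R$ is fixed by a one-parameter family of metric adjusted quantum geometric tensors (QGTs). Kazi and Marvian [5] independently found the rate for qubits under $SU(2)$. The formula has since been used in theories with several resources [6].

Two questions remain. Above $R$, Ref. [1] shows only that the error does not vanish. Below $R$, it bounds the error by $O(n^{-1/2+\kappa})$ for any $\kappa>0$, which to our knowledge is the best general bound.

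In this work we address both, for finite-dimensional states that satisfy the symmetry-subgroup condition of Ref. [1]. First, we give a single-letter formula for the optimal limiting fidelity at every rate. The formula for $R$ is its fidelity-one case. Second, we prove that the error is exponentially small at every rate below $R$. The exponent is at least cubic in the gap, and in an example this is sharp up to a logarithm.

The closest earlier results concern particular models. Optimal nonzero errors are known for cloning thermal Gaussian states [7], for purifying and diluting qubits and one-mode Gaussian states [8], and for cloning mixed states [9]. Those problems reduce to amplifying or attenuating individual modes. General conversion does not, because the group displaces only some directions of phase space, and covariance then allows a much larger class of channels. Exponentially small errors are known for pure states under finite groups [10], and zero-error protocols for pure qubit clocks [11].

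The proofs have two main ingredients. The first shows that a Gaussian output maximizes the fidelity among all displacement-covariant conversions. It combines the dual description of fidelity [13] with the doubling argument of Lieb [14]. The second builds channels from power series of overlap kernels. It starts from the random purification channel [15], and one step is in the spirit of the positivity theorems of Quillen and Catlin–D'Angelo [16].

## II. Preliminaries

### A. Resource theory of asymmetry

Let $U$ and $U'$ be continuous unitary representations of a compact Lie group $G$ on $\mathbb C^d$ and $\mathbb C^{d'}$. Projective representations are included by passing to a finite cover of $G$. The input is $\rho$ and the target is $\sigma$. We write $\rho_g=U(g)\rho U(g)^\dagger$ and $\sigma_g=U'(g)\sigma U'(g)^\dagger$.

A channel is covariant if it intertwines the collective actions of $G$. With the fidelity $F(\tau,\omega)=\|\sqrt\tau\sqrt\omega\|_1^2$, define
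$$F_{n,m}=\max_{\mathcal E\ \text{covariant}}F\big(\mathcal E(\rho^{\otimes n}),\sigma^{\otimes m}\big).$$
This is nondecreasing in $n$ and nonincreasing in $m$. The symmetry-subgroup condition is
$$\rho_g=\rho\ \Longrightarrow\ \sigma_g=\sigma\qquad(g\in G).\tag{S}$$
We exclude throughout the trivial case of a $G$-invariant target.

### B. Metric adjusted quantum geometric tensor

Fix a basis of the Lie algebra $\mathfrak g$. Let $X_\xi$ and $X'_\xi$ be the generators of $U$ and $U'$, extended linearly to complex $\xi$. For $\rho=\sum_j\mu_j|j\rangle\langle j|$ and $q\in(0,1)$, the tensor of Ref. [1] is
$$\xi^\dagger\mathcal Q^q_\rho\,\xi=q(1-q)\sum_{\mu_j+\mu_l>0}\frac{(\mu_j-\mu_l)^2\,|\langle j|X_\xi|l\rangle|^2}{q\mu_j+(1-q)\mu_l}.\tag{1}$$
The main theorem of Ref. [1] states that, under (S), the optimal rate with vanishing error is
$$R=\sup\{r\ge0:\ \mathcal Q^q_\rho\ge r\,\mathcal Q^q_\sigma\ \text{ for all }q\in(0,1)\}.\tag{2}$$

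### C. Gaussian shift models

Let $\Omega$ be the standard symplectic matrix and put $\Omega_q=(2q-1)\Omega$. A covariance matrix is a real symmetric $V$ with $V+i\Omega\ge0$; the vacuum has $V=I$. Such a matrix satisfies $V-i\Omega_q>0$. Let $\Gamma_V$ be the centered Gaussian state with covariance $V$. Let $D(z)$ be the displacement operator, and put $\Gamma_V(z)=D(z)\Gamma_VD(z)^\dagger$.

A state $\tau$ with eigenvalues $\mu_j$ and generators $X_\xi$ defines one bosonic mode for each pair with $\mu_j>\mu_l$. Set
$$V_\tau=\bigoplus_{\mu_j>\mu_l}\frac{\mu_j+\mu_l}{\mu_j-\mu_l}\,I_2,\qquad (C_\tau\xi)_{jl}=i\sqrt{\mu_j-\mu_l}\,\langle l|X_\xi|j\rangle .$$
Let $K_\tau$ be the real matrix such that, for real $\xi$, the vector $K_\tau\xi$ lists $\sqrt2$ times the real and imaginary parts of $C_\tau\xi$. For a covariance matrix $V$ on the modes of the target, define
$$\mathcal Q^q[V]=2q(1-q)\,K_\sigma^\top(V-i\Omega_q)^{-1}K_\sigma .\tag{3}$$
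It is shown in Ref. [1] that $\mathcal Q^q[V_\sigma]=\mathcal Q^q_\sigma$. We call $V$ **$r$-feasible** if $\mathcal Q^q_\rho\ge r\,\mathcal Q^q[V]$ for all $q\in(0,1)$.

## III. Main results

**Theorem 1 (Fidelity–rate tradeoff).** *Let $G$ be a compact Lie group, and let $\rho,\sigma$ be finite-dimensional states satisfying (S). For every $r>0$,*
$$\lim_{n\to\infty}F_{n,\lfloor rn\rfloor}=F_\infty(r):=\max\big\{F(\Gamma_V,\Gamma_{V_\sigma}):\ V\text{ is }r\text{-feasible}\big\}.\tag{4}$$

The maximization is over one matrix of size at most $d'(d'-1)$. Its objective is an explicit algebraic function of $V$ [17]. Equation (2) tests whether the single point $V=V_\sigma$ is feasible, whereas Eq. (4) finds the best feasible point.

**Theorem 2 (Exponential accuracy).** *Under the same assumptions, let $r$ be finite with $0<r\le R$. There are constants $c,M>0$, depending only on the representations, the states and $r$, such that*
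$$1-F_{n,m}\le M n^M e^{-cn\delta^3}\tag{5}$$
*for all $n\ge1$, all $\delta\in(0,1)$ and all $m\le(1-\delta)rn$.*

The trace distance is at most $\sqrt{1-F}$, so it obeys a bound of the same form. The gap $\delta$ may depend on $n$. For example, if $0<R<\infty$, then $\lfloor Rn-n^{2/3}\log n\rfloor$ copies can be produced with superpolynomially small error.

In general the decay is no faster than exponential, and the power of $\delta$ cannot be lowered.

**Proposition 3 (Sharpness).** *Let $U(1)$ act on a qubit with generator $|1\rangle\langle1|$. Let $\rho$ and $\sigma$ be the pure states $(|0\rangle+|1\rangle)/\sqrt2$ and $(\sqrt3|0\rangle+|1\rangle)/2$, so that $R=4/3$. There are $M,\delta_0>0$ such that, for each $\delta\in(0,\delta_0)$ and all sufficiently large $n$,*
$$1-F_{n,\lfloor(1-\delta)Rn\rfloor}\ge e^{-Mn\delta^3\log(1/\delta)} .$$

## IV. Conversion with a fixed error

### A. Absence of a strong converse

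For $\epsilon\in(0,1)$, let $R_\epsilon$ be the supremum of the rates $r$ with $\liminf_nF_{n,\lfloor rn\rfloor}\ge1-\epsilon$.

**Corollary 4.** *Under the assumptions of Theorem 1:*

1. *$F_\infty(r)=1$ if and only if $r\le R$. In particular, $R$ itself is achievable when $0<R<\infty$.*
2. *$F_\infty(r)>0$ for every $r>0$.*
3. *$R_\epsilon=\sup\{r:F_\infty(r)\ge1-\epsilon\}$. If $R<\infty$, then $R_\epsilon>R$.*

*Proof.* The maximum in Eq. (4) equals one exactly when $V_\sigma$ is $r$-feasible, which gives (1). Feasible matrices exist by Lemma A.6(ii), and two Gaussian states have positive overlap, which gives (2). The formula in (3) follows from Theorem 1. For the strict inequality, Lemma A.6 gives matrices arbitrarily close to $V_\sigma$ that are feasible at some rate above $R$. Use part (i) of the lemma if $R>0$ and part (ii) if $R=0$. ∎

### B. Example: distillation from noisy qubit clocks

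Take the $U(1)$ action of Proposition 3. Let $\rho=\frac12\left(\begin{smallmatrix}1&\lambda\\ \lambda&1\end{smallmatrix}\right)$ with $0<\lambda<1$, and let $\sigma$ be the pure state $(|0\rangle+|1\rangle)/\sqrt2$. Here $R=0$ [12]. With $\nu=\lambda^{-2}-1$, Theorem 1 gives
$$F_\infty(r)=\begin{cases}\dfrac{2}{1+\sqrt{1+\nu r}},& r^2\le1+\nu r,\\[3mm] \dfrac{2}{\sqrt{(1+1/r)(1+r/\lambda^2)}},& r^2\ge1+\nu r.\end{cases}\tag{6}$$
For small $\epsilon$, this state therefore yields pure clocks at the rate $R_\epsilon=4\epsilon/\nu+O(\epsilon^2)$.

## V. Proof sketch

### A. Converse part

We purify the input and pass to the Gaussian limit. A conversion then defines a state on an algebra generated by two Weyl systems, one for the input shifts and one for the output. We maximize the fidelity over all such states.

By duality, the optimum for two copies of this problem is the square of the optimum for one. The optimizer is also unique. Two copies of it must therefore be invariant under a balanced beam splitter, which forces it to be Gaussian. Its second moments give the constraint in Eq. (4).

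### B. Direct part

Achievability in Theorem 1 follows from the Gaussian results of Ref. [1] and the estimate-and-convert method of Ref. [4].

Theorem 2 needs a different construction. After random purification and a rough estimate, the input is a pure family with overlap $(1+t)^n$, where $t=\langle w,z\rangle$ in local coordinates. We construct approximate purifications of $\sigma_g^{\otimes m}$ whose overlap is essentially a function $e^{m\ell(t)}$ of $t$ alone. The environment must supply the quotient $(1+t)^ne^{-m\ell(t)}$. Its Taylor coefficients are positive up to a degree of order $n\delta^3$, and the remaining terms are exponentially small.

## VI. Conclusion

Under (S), the metric adjusted QGTs determine the whole tradeoff between rate and limiting fidelity, and conversion below the optimal rate is exponentially accurate. We have not determined the exact error exponent, or the limiting trace distance above $R$.

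We have also not determined the limiting fidelity when (S) fails, although it is then at most $1/2$. Indeed, if $\rho_g=\rho$ and $\sigma_g\ne\sigma$, the output has equal fidelity with the asymptotically orthogonal states $\sigma^{\otimes m}$ and $\sigma_g^{\otimes m}$.

---

# Supplemental Material

Inner products are linear in the second argument, and matrices regarded as vectors carry the Hilbert–Schmidt norm. We use the standard properties of $F$: monotonicity under channels, concavity in each argument, uniform continuity in trace norm, and the triangle inequality for $\sqrt{1-F}$. We also use the bound [13]
$$F(\tau,\omega)\le\operatorname{Tr}(\tau Y^{-1})\operatorname{Tr}(\omega Y)$$
for bounded, positive, invertible $Y$. The constants $c,M>0$ may change from line to line and never depend on $n$, $m$ or $\delta$.

## A. Basic tools

### 1. Quoted results

**Fact A.1 (Local asymptotic normality; [1], Part III).** Let $\tau$ be a finite-dimensional state that is not maximally mixed. Let $X_x$ be Hermitian and real-linear in $x$, and let $r>0$. There are channels that map $(e^{iX_x/\sqrt n}\tau e^{-iX_x/\sqrt n})^{\otimes\lfloor rn\rfloor}$ to $\Gamma_{V_\tau}(\sqrt r\,C_\tau x)$, and channels that map back. Both trace-norm errors tend to zero uniformly in $|x|\le n^{1/13}$.

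**Fact A.2 (Gaussian convertibility; [1], Parts I and II).** A channel mapping $\Gamma_{V_\rho}(C_\rho\xi)$ to $\Gamma_V(\sqrt r\,C_\sigma\xi)$ for all real $\xi$ exists if and only if $V$ is $r$-feasible.

**Fact A.3 (Random purification [15]).** For each $n,d,k$, there is a channel that maps $\tau^{\otimes n}$, for every rank-$k$ state $\tau$ on $\mathbb C^d$, to the average of $|\psi\rangle\langle\psi|^{\otimes n}$ over uniformly random purifications $\psi\in\mathbb C^d\otimes\mathbb C^k$ of $\tau$.

### 2. The purified input

Let $k=\operatorname{rank}\rho$. Identify a purification $\psi$ of $\rho$ with a $d\times k$ matrix $a$ satisfying $aa^\dagger=\rho$. The group $\widehat G=G\times U(k)$ acts on the purified input, and it acts on the target through $G$. Condition (S) is inherited by the pair $(\psi,\sigma)$.

Write elements of the Lie algebra $\hat{\mathfrak g}$ as $x=(\xi,Y)$ with $Y$ Hermitian. The generators are $Z_xa=X_\xi a+aY$. Put
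$$Cx=i(I-|\psi\rangle\langle\psi|)Z_x\psi\in\psi^\perp,\qquad Q=C^\dagger C .$$
We extend these linearly to complex $x$, with conjugation $\bar x=(\bar\xi,Y^\dagger)$. For real $x$, condition (S) shows that $Cx=0$ implies $C_\sigma\xi=0$. For real $x$ we also write $\psi_x$ and $\sigma_x$ for the states moved by the group element $e^{ix}$.

The next lemma extends to all $q$ the minimization over purifications that is known for $q=1/2$ [18].

**Lemma A.4.** *For complex $\xi$, with $Y$ ranging over all complex $k\times k$ matrices,*
$$\xi^\dagger\mathcal Q^q_\rho\xi=\min_Y\big\{q\|X_\xi a+aY\|^2+(1-q)\|X_\xi^\dagger a+aY^\dagger\|^2\big\}=\min_Y\,x^\dagger\big(qQ+(1-q)\bar Q\big)x .$$

*Proof.* Take $a=\sum_{l\le k}\sqrt{\mu_l}\,|l\rangle\langle l|$ and let $\alpha=\langle j|X_\xi|l\rangle$. For $j,l\le k$, the entry $y=Y_{jl}$ appears only in
$$q|\alpha\sqrt{\mu_l}+y\sqrt{\mu_j}|^2+(1-q)|\alpha\sqrt{\mu_j}+y\sqrt{\mu_l}|^2 .$$
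The minimum over $y$ is the $(j,l)$ term of Eq. (1). The cases $j>k\ge l$ and $l>k\ge j$ contribute $q\mu_l|\alpha|^2$ and $(1-q)\mu_j|\alpha|^2$, again as in Eq. (1).

Next, $x^\dagger(qQ+(1-q)\bar Q)x=q|Cx|^2+(1-q)|C\bar x|^2$. This is the expression in braces evaluated at $Y-\langle\psi,Z_x\psi\rangle I$. It is also at most that expression at $Y$, because a projection does not increase norms. Hence the two minima agree. ∎

### 3. Localization and feasibility

The following is a quantitative form of the estimate-and-convert method [4].

**Lemma A.5.** *Let $\tau$ be either $\rho$ with the group $G$, or $\psi$ with the group $\widehat G$. Let $0<\varrho\le1$. Suppose that a channel $\Lambda$ satisfies $F(\Lambda(\tau_x^{\otimes n}),\sigma_x^{\otimes m})\ge F_0$ for all $|x|\le\varrho$. Then, for every $n_0$,*
$$F_{n+n_0,m}\ge F_0-Me^{-cn_0\varrho^2}.$$

*Proof.* Given copies of $\tau_h$, measure $n_0$ of them with a fixed informationally complete POVM. Let $\tau_{\hat h}$ be an orbit point nearest to the linear-inversion estimate. For any fixed $c'>0$, Hoeffding's inequality gives $\|\tau_{\hat h}-\tau_h\|\le c'\varrho$ except with probability $Me^{-cn_0\varrho^2}$.

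The orbit is a compact embedded submanifold, and $x\mapsto\tau_x$ is a submersion into it at $0$. So, for small $c'$, success implies $\tau_{\hat h^{-1}h}=\tau_x$ for some $|x|\le\varrho$. By (S), also $\sigma_{\hat h^{-1}h}=\sigma_x$.

Rotate the other $n$ copies by $\hat h^{-1}$, apply $\Lambda$, and rotate the output by $\hat h$. By concavity, this achieves the stated fidelity for every $h$. If $\tau=\psi$, precede the protocol by the channel of Fact A.3. Finally, average the protocol over $G$ to make it covariant. By concavity, neither step lowers the bound. ∎

**Lemma A.6.** *(i) If $V$ is $r$-feasible with $r>0$, and $\epsilon>0$, then $V+\epsilon I$ is $r'$-feasible for some $r'>r$. (ii) There is $c>0$ such that $V_\sigma+(r/c)I$ is $r$-feasible for every $r>0$. (iii) The maximum in Eq. (4) is attained.*

*Proof.* (i) We have $V+\epsilon I-i\Omega_q\ge\big(1+\frac{\epsilon}{\|V\|+1}\big)(V-i\Omega_q)$.

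(ii) Equation (1) gives $\xi^\dagger\mathcal Q^q_\rho\xi\ge q(1-q)\|[X_\xi,\rho]\|^2$. The form $\|[X_\xi,\rho]\|^2$ has a real matrix, and by (S) its kernel lies in $\ker K_\sigma$. It therefore dominates $2cK_\sigma^\top K_\sigma$ for some $c>0$. Now use $V_\sigma+(r/c)I-i\Omega_q\ge(r/c)I$.

(iii) The feasible set is closed and nonempty, and the objective is continuous. Measuring the quadrature of largest variance shows that the objective tends to zero as $\|V\|\to\infty$. ∎

## B. Converse part

### 1. Gaussian optimality

Let $C:\mathbb R^N\to\mathbb C^s$ and $C':\mathbb R^N\to\mathbb C^{s'}$ be real-linear maps with $\ker C\subset\ker C'$. Let $Q_{jl}=\langle Ce_j,Ce_l\rangle$, and let $K'$ be the real matrix associated with $C'$ as in Section II C.

Let $\mathcal W$ be the universal C*-algebra generated by unitaries $\mathsf A(x)$ and $\mathsf B(\zeta)$, for $x\in\mathbb R^N$ and $\zeta\in\mathbb C^{s'}$, with the relations
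$$\begin{aligned}\mathsf A(x)\mathsf A(y)&=e^{-i\operatorname{Im}\langle Cx,Cy\rangle}\mathsf A(x+y),\\ \mathsf B(\zeta)\mathsf B(\zeta')&=e^{-i\operatorname{Im}\langle\zeta,\zeta'\rangle}\mathsf B(\zeta+\zeta'),\\ \mathsf A(x)\mathsf B(\zeta)\mathsf A(x)^\dagger&=e^{-2i\operatorname{Im}\langle C'x,\zeta\rangle}\mathsf B(\zeta).\end{aligned}\tag{B1}$$
Let $\mathcal A$ and $\mathcal B$ be the subalgebras generated by the two families. By uniqueness of the Weyl algebra [19], we may identify $\mathsf B(\zeta)$ with $D(\zeta)$ on the $s'$-mode Fock space $\mathcal F$.

We need one concrete representation. By the kernel inclusion, there is a real-linear map $L$ with $\operatorname{Im}\langle Cx,L\zeta\rangle=\operatorname{Im}\langle C'x,\zeta\rangle$. Put
$$\varsigma(\zeta,\zeta')=\operatorname{Im}\langle\zeta,\zeta'\rangle-\operatorname{Im}\langle L\zeta,L\zeta'\rangle,$$
and define $(D_0(\zeta)\varphi)(y)=e^{-i\varsigma(\zeta,y)}\varphi(y-\zeta)$ on $L^2(\mathbb C^{s'})$. Then $\mathsf A(x)=D(Cx)\otimes I$ and $\mathsf B(\zeta)=D(L\zeta)\otimes D_0(\zeta)$ satisfy Eq. (B1). Call the space of this strongly continuous representation $\mathcal H_0$.

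The vacuum of the first factor defines a state $\gamma$ on $\mathcal A$ with $\gamma(\mathsf A(x))=e^{-|Cx|^2/2}$. Let $\mathcal C$ be the convex set of restrictions to $\mathcal B$ of the states of $\mathcal W$ that extend $\gamma$.

**Proposition B.1.** *Let $\Gamma$ be a faithful product of thermal states on $\mathcal F$. There is a covariance matrix $V$ with the following two properties.*

1. *For all $q\in(0,1)$, $\ qQ+(1-q)\bar Q\ge2q(1-q)K'^\top(V-i\Omega_q)^{-1}K'$.*
2. *For every $\epsilon>0$, some positive invertible $Y\in\mathcal B$ satisfies $\tau(Y^{-1})\,\Gamma(Y)\le F(\Gamma_V,\Gamma)+\epsilon$ for all $\tau\in\mathcal C$.*

*Proof.* Define $f\ge0$ by
$$f^2=\inf\big\{\gamma(Y_1)\Gamma(Y_2):\ Y_1\in\mathcal A,\ Y_2\in\mathcal B\text{ positive and invertible},\ Y_2^{-1}\le Y_1\big\}.\tag{B2}$$
For any pair in Eq. (B2) and any $\tau\in\mathcal C$, we have $\tau(Y_2^{-1})\le\gamma(Y_1)$. It therefore suffices to find $V$ satisfying (1) and $f^2\le F(\Gamma_V,\Gamma)$.

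*Step 1: duality.* In $M_2(\mathcal W)$, consider $E=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$ and the state $\varphi=\frac12(\gamma\oplus\Gamma)$ on the diagonal subalgebra $\mathcal A\oplus\mathcal B$. On self-adjoint elements, the functional
$$p(T)=\inf\{\varphi(Y):Y\in\mathcal A\oplus\mathcal B,\ Y\ge T\}$$
is sublinear. By the Hahn–Banach theorem, $\varphi$ extends to a state that takes the value $p(E)$ at $E$.

If $Y_1\oplus Y_2\ge E$, then $Y_1+\epsilon\ge(Y_2+\epsilon)^{-1}$ for every $\epsilon>0$. The arithmetic–geometric mean inequality therefore gives $p(E)\ge f$.

The GNS construction now yields a representation of $\mathcal W$ and unit vectors $\chi,\chi'$ such that $\chi$ induces $\gamma$ on $\mathcal A$, $\chi'$ induces $\Gamma$ on $\mathcal B$, and $\operatorname{Re}\langle\chi',\chi\rangle\ge f$. By Cauchy–Schwarz, $|\langle\chi',\chi\rangle|^2\le\Gamma(Y_2)\gamma(Y_1)$ for every pair in Eq. (B2). Hence $\langle\chi',\chi\rangle=f$.

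*Step 2: the output may be taken normal.* The vectors on which $\mathsf B(\zeta)$ acts continuously in $\zeta$ form a closed subspace $\mathcal H_{\rm c}$. It reduces $\mathcal W$ by Eq. (B1). It contains $\chi'$, because $\Gamma$ has a continuous characteristic function.

Write $\chi=\chi_{\rm c}+\chi_\perp$ with $\chi_{\rm c}\in\mathcal H_{\rm c}$ and $\chi_\perp\perp\mathcal H_{\rm c}$. The functional that $\chi_\perp$ induces on $\mathcal A$ is dominated by $\gamma$. It is therefore induced by a vector $\chi_0$ in the GNS space of $\gamma$, which is a subspace of $\mathcal H_0$.

Replace $\chi$ by $\chi_{\rm c}\oplus\chi_0\in\mathcal H_{\rm c}\oplus\mathcal H_0$. The conclusions of Step 1 still hold. By the Stone–von Neumann theorem, $\chi$ now induces on $\mathcal B$ a state $\tau_*\in\mathcal C$ given by a density operator.

*Step 3: uniqueness.* Let $\phi\in\mathcal F\otimes\mathcal F$ be the two-mode-squeezed purification of $\Gamma$. Since $\Gamma$ is faithful, $\phi$ is cyclic for each factor. For $v\in\mathcal F\otimes\mathcal F$, let $\omega_v$ be its unnormalized marginal on the first factor.

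Call $v$ *admissible* if $\omega_v\le\tau$ on $\mathcal B$ for some $\tau\in\mathcal C$. As in Step 1, an admissible vector satisfies $|\langle\phi,v\rangle|\le f$. Call it *optimal* if $\langle\phi,v\rangle=f$.

The map $J:b\phi\mapsto b\chi'$, for $b\in\mathcal B$, extends to an isometry that intertwines $\mathcal B$. The vector $v_*=J^\dagger\chi$ satisfies $\omega_{v_*}\le\tau_*$ and is optimal. We claim that
$$v\text{ optimal},\quad \omega_v+\omega_w\le\tau\in\mathcal C\quad\Longrightarrow\quad w=0.\tag{B3}$$
For any unitary $u$, the marginal of $\cos\theta\,v+\sin\theta\,(I\otimes u)w$ is at most $\omega_v+\omega_w$, by Cauchy–Schwarz. This vector is thus admissible. Maximality at $\theta=0$ gives $\operatorname{Re}\langle\phi,(I\otimes u)w\rangle=0$ for all $u$. Cyclicity gives $w=0$.

If $v_1$ and $v_2$ are optimal, apply Eq. (B3) to $v=(v_1+v_2)/2$ and $w=(v_1-v_2)/2$. This shows that the optimal vector is unique.

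Moreover, $\tau_*-\omega_{v_*}$ is a positive trace-class operator, because $\mathcal B$ is strongly dense. It equals $\omega_w$ for a purification $w$, so Eq. (B3) gives $\omega_{v_*}=\tau_*$. In particular, $v_*$ is a unit vector.

*Step 4: doubling.* Apply Steps 1–3 to the data $C\oplus C$, $C'\oplus C'$ and $\Gamma\otimes\Gamma$. The new algebra contains two commuting copies of $\mathcal W$. Multiplying the two copies of a pair in Eq. (B2) gives a pair for the doubled problem, so its value is at most $f^2$. The vector $v_*\otimes v_*$ is admissible and attains $f^2$. It is therefore the unique optimal vector.

Apply the orthogonal matrix $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to both $(x_1,x_2)$ and $(\zeta_1,\zeta_2)$. This preserves the relations (B1) and the state $\gamma\otimes\gamma$. On the output algebra it is implemented by a balanced beam splitter. Applied to both the system and its purifier, the beam splitter fixes $\phi\otimes\phi$. By uniqueness, it fixes $v_*\otimes v_*$.

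The Bargmann function $h$ of $v_*$ therefore satisfies
$$h(z_1)h(z_2)=h\Big(\frac{z_1+z_2}{\sqrt2}\Big)h\Big(\frac{z_1-z_2}{\sqrt2}\Big).$$
In particular, $h(z)h(0)=h(z/\sqrt2)^2$, so $h(0)\ne0$. Comparing Taylor coefficients shows that $\log(h/h(0))$ is a homogeneous quadratic polynomial.

Thus $v_*$ is a centered Gaussian vector, and $\tau_*=\Gamma_V$ for some $V$. By Uhlmann's theorem, $f^2=|\langle\phi,v_*\rangle|^2\le F(\Gamma_V,\Gamma)$.

*Step 5: second moments.* Write the operators $\mathsf B(\zeta)$ as $e^{iy\cdot\hat r}$, where $\hat r$ is the vector of quadratures. The maps $x\mapsto\mathsf A(x)\chi$ and $y\mapsto e^{iy\cdot\hat r}\chi$ have Gaussian Gram kernels, so they are smooth. Their partial derivatives at zero have the Gram matrix
$$\mathsf G=\begin{pmatrix}Q&S+\frac i2K'^\top\\ S^\top-\frac i2K'&\frac12(V+i\Omega)\end{pmatrix}\ge0,$$
with $S$ real. The imaginary part of the off-diagonal block comes from differentiating the last relation in Eq. (B1).

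Multiply $\mathsf G$ on both sides by $\operatorname{diag}(\sqrt q,\sqrt{1-q})$. Multiply $\bar{\mathsf G}$ on both sides by $\operatorname{diag}(\sqrt{1-q},-\sqrt q)$. In the sum, $S$ cancels:
$$\begin{pmatrix}qQ+(1-q)\bar Q&i\sqrt{q(1-q)}\,K'^\top\\-i\sqrt{q(1-q)}\,K'&\frac12(V-i\Omega_q)\end{pmatrix}\ge0 .$$
The Schur complement gives (1). ∎

### 2. Proof of the upper bound in Theorem 1

Take $C$ from Section A 2, restricted to real $x$, and put $C'x=\sqrt r\,C_\sigma\xi$. Let $\mathcal D_x$ and $\mathcal D'_x$ denote conjugation by $D(Cx)$ and $D(C'x)$. Write $F_n=F_{n,\lfloor rn\rfloor}$.

Compose four channels: the reverse channel of Fact A.1 for $\psi$ at rate one, the partial trace over the purifiers, an optimal covariant channel, and the forward channel of Fact A.1 for $\sigma$ at rate $r$. The result $\Lambda_n$ satisfies
$$F\big(\Lambda_n\mathcal D_x(|0\rangle\langle0|),\,\mathcal D'_x(\Gamma_{V_\sigma})\big)\ge F_n-o(1)$$
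uniformly in $|x|\le n^{1/13}$.

We now use the standard Hunt–Stein averaging. Let $\bar\Lambda_n$ be the uniform average of $\mathcal D'_{-x}\Lambda_n\mathcal D_x$ over this ball, and put $\tau_n=\bar\Lambda_n(|0\rangle\langle0|)$. By concavity, $F(\tau_n,\Gamma_{V_\sigma})\ge F_n-o(1)$. For fixed $y$, the difference $\bar\Lambda_n\mathcal D_y-\mathcal D'_y\bar\Lambda_n$ tends to zero in norm, because the radius of the ball diverges.

Choose a subnet along which $F_n\to\limsup_nF_n$ and the adjoints of $\bar\Lambda_n$ converge pointwise weak\* on $\mathcal B$. The limit $\Theta$ is unital and completely positive. It satisfies $\mathcal D_x\Theta=\Theta\mathcal D'_x$.

Let $\Theta(b)=W^\dagger\pi(b)W$ be its minimal Stinespring dilation. By covariance, the rule
$$\mathsf A(x)\,\pi(b)W\eta=\pi(\mathcal D'_xb)\,WD(Cx)\eta$$
preserves inner products. It defines unitaries that, together with $\pi(D(\zeta))$, satisfy Eq. (B1). The vector $W|0\rangle$ induces $\gamma$ on $\mathcal A$ and $\lim\tau_n$ on $\mathcal B$. Hence $\lim\tau_n\in\mathcal C$.

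Let $\Gamma$ be obtained from $\Gamma_{V_\sigma}$ by giving its vacuum modes a small positive temperature. Let $V$ be the matrix of Proposition B.1. Minimizing property (1) over the $U(k)$ component, as in Lemma A.4, shows that $V$ is $r$-feasible.

Property (2) and the bound $F(\tau_n,\Gamma)\le\tau_n(Y^{-1})\Gamma(Y)$ give $\limsup F(\tau_n,\Gamma)\le F(\Gamma_V,\Gamma)$ along the subnet. As the added temperature tends to zero, $\Gamma\to\Gamma_{V_\sigma}$ in trace norm. Uniform continuity of $F$ then gives $\limsup_nF_n\le F_\infty(r)$. ∎

## C. Direct part

### 1. Proof of the lower bound in Theorem 1

Let $V$ be $r$-feasible and let $\epsilon>0$. By Lemma A.6, $V+\epsilon I$ is $r'$-feasible for some $r'>r$. Facts A.1 and A.2 give a channel from $n$ to $\lfloor r'n\rfloor$ copies whose fidelity is at least
$$F(\Gamma_{V+\epsilon I},\Gamma_{V_\sigma})-o(1)$$
for all $|\xi|\le\varrho=n^{-1/2+1/13}$.

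Apply Lemma A.5 with $n_0=\lceil n^{12/13}\rceil$. Then $n_0\varrho^2\to\infty$ and $n_0=o(n)$. Since $r<r'$, monotonicity of $F_{n,m}$ gives
$$\liminf_nF_{n,\lfloor rn\rfloor}\ge F(\Gamma_{V+\epsilon I},\Gamma_{V_\sigma}).$$
Let $\epsilon\to0$ and maximize over $V$. This completes the proof of Theorem 1. ∎

### 2. An analytic decomposition of the target

In the rest of Section C we assume $0<r\le R$. Let $k'=\operatorname{rank}\sigma$, and let $b$ be a $d'\times k'$ matrix with $bb^\dagger=\sigma$. Let $\mathcal T\subset\psi^\perp$ be the complex range of $C$.

The next lemma adapts the separation argument of Ref. [1], Part II.

**Lemma C.1.** *There is a complex-linear map $B:\psi^\perp\to\mathbb C^{d'\times k'}$ that vanishes on $\mathcal T^\perp$ and satisfies*
$$B^\dagger B\le I/r,\qquad\langle b,Bz\rangle=0,\qquad BCx=i\big(X'_\xi b+bL(x)\big),$$
*where $L$ is complex-linear and $L(x)$ is Hermitian for real $x$.*

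*Proof.* For a complex-linear $L$, define $P_L$ by $x^\dagger P_Lx=\|X'_\xi b+bL(x)\|^2$. Consider the Hermitian matrices $P$ such that $P\ge rP_L$ for some $L$ that is Hermitian on real $x$. This set is convex. It is closed, because a bound on $P_L$ bounds $L$.

Suppose that it does not contain $Q$. Separation gives a matrix $S\ge0$ with $\operatorname{Tr}SQ<r\inf_L\operatorname{Tr}SP_L$. Adding a small multiple of the identity, we may take $S>0$. Diagonalize $S$ and $\bar S$ simultaneously by congruence:
$$S=\sum_jq_jx_jx_j^\dagger,\qquad\bar S=\sum_j(1-q_j)x_jx_j^\dagger .$$
Here the $x_j=(\xi_j,Y_j)$ form a basis and $0<q_j<1$.

Let $L_0(x_j)$ be the minimizer in Lemma A.4 for $\sigma$, $\xi_j$ and $q_j$. Put $L_1(x)=L_0(\bar x)^\dagger$ and $L=(L_0+L_1)/2$, which is Hermitian on real $x$. Convexity and Lemma A.4 give
$$\begin{aligned}2r\operatorname{Tr}SP_L&\le r\operatorname{Tr}S(P_{L_0}+P_{L_1})=r\sum_j\xi_j^\dagger\mathcal Q^{q_j}_\sigma\xi_j\\&\le\sum_jx_j^\dagger\big(q_jQ+(1-q_j)\bar Q\big)x_j=2\operatorname{Tr}SQ .\end{aligned}$$
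This is a contradiction, so $rP_L\le Q$ for some $L$.

Subtract $\langle b,X'_\xi b+bL(x)\rangle I$ from $L(x)$. This preserves Hermiticity on real $x$ and does not increase $P_L$. The stated formula now defines $B$ on $\mathcal T$ with the required properties. ∎

Parametrize the rays near $\psi$ by $\psi+z$ with $z\in\psi^\perp$. Let $z(x)$ be the coordinate of $\psi_x$, so that $z(x)=Cx+O(|x|^2)$.

**Lemma C.2.** *There are positive definite $k'\times k'$ matrices $E_j$, finitely many, and, near zero, a holomorphic $d'\times k'$ matrix function $T(z)$ and scalar functions $f_j(z,w)$ with the following properties. Each $f_j$ is holomorphic in $z$, satisfies $f_j(w,z)=\overline{f_j(z,w)}$, and has $f_j(0,0)=1$.*

1. *For small real $x$ and $z=z(x)$, $\ \sigma_x=\sum_jf_j(z,z)\,T(z)E_jT(z)^\dagger$.*
2. *The functions $p_j(z,w)=f_j(z,w)\operatorname{Tr}[T(z)E_jT(w)^\dagger]$ sum to one, and $p_j:=p_j(0,0)>0$.*
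3. *If $\langle w,H_jz\rangle$ is the term of bidegree $(1,1)$ in $\log f_j$, then $\sum_jp_jH_j\ge-I/r$.*

*Proof.* Let $\Pi$ project onto the support of $\sigma$. Parametrize the nearby $k'$-dimensional subspaces as $\operatorname{Ran}(b+y)$ with $\Pi y=0$.

The complexified group acts holomorphically on pairs consisting of a ray and a subspace. By the constant rank theorem, a neighborhood of its identity moves $(\psi,\operatorname{Ran}b)$ over a complex submanifold $\mathcal O$. In the coordinates $(z,y)$, the tangent space of $\mathcal O$ consists of the vectors $(Cx,\,i(I-\Pi)X'_\xi b)$ with $x$ complex. By Lemma C.1, this is the graph of $(I-\Pi)B$ over $\mathcal T$.

Thus orthogonal projection of $z$ onto $\mathcal T$ gives holomorphic coordinates on $\mathcal O$. For any small $z$, let $y(z)$ be the second component of the point of $\mathcal O$ that has the same projection as $z$. Writing $+$ for the Moore–Penrose inverse, put
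$$T(z)=(b+y(z))(I+b^+Bz)=b+Bz+O(|z|^2).$$
By construction, the range of $T(z(x))$ is the support of $\sigma_x$.

The points $z(x)$, for small real $x$, form a real-analytic submanifold $\mathcal M$. By (S), $\sigma_x$ is a well-defined real-analytic function on $\mathcal M$. Hence $\sigma_x=T\Sigma T^\dagger$ on $\mathcal M$, where $\Sigma=T^+\sigma_x(T^+)^\dagger$ is real-analytic and $\Sigma(0)=I$. Lemma C.1 gives
$$(BCx)b^\dagger+b(BCx)^\dagger=i[X'_\xi,\sigma],$$
so the derivative of $\Sigma$ vanishes at $0$.

Extend $\Sigma$ to a neighborhood of $0$ by a real-analytic retraction onto $\mathcal M$. Divide it by $\operatorname{Tr}T\Sigma T^\dagger$, which equals one on $\mathcal M$ and is $1+O(|z|^2)$ because $\langle b,Bz\rangle=0$. We now have $\Sigma=I+O(|z|^2)$ and $\operatorname{Tr}T\Sigma T^\dagger=1$.

Choose a basis $\{E_j\}$ of the Hermitian matrices that consists of positive definite matrices summing to $I$. Expand $\Sigma(z)=\sum_jf_j(z,z)E_j$. Define $f_j(z,w)$ by replacing $\bar z$ with $\bar w$ in the power series. This gives (1), and (2) follows from the identity theorem.

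The $f_j$ have no linear terms. The $(1,1)$ term of the identity $\sum_jp_j(z,w)=1$ therefore reads $\sum_jp_jH_j+B^\dagger B=0$, which gives (3). ∎

### 3. Proof of Theorem 2

We first record how to pass from overlaps to a channel.

**Lemma C.3.** *Let $\{\Psi_z\}$ and $\{\chi_z\}$ be families of unit vectors, the first in a space of dimension $\mathsf D$. Suppose that $|\langle\Psi_w,\Psi_z\rangle-\langle\chi_w,\chi_z\rangle|\le\varepsilon$ for all $z,w$. Then some channel maps every $\Psi_z$ to a state whose fidelity with $\chi_z$ is at least $1-2\sqrt{\mathsf D}\,\varepsilon$.*

*Proof.* Fix a finitely supported probability distribution $\pi$. Let $P$ and $P'$ have the columns $\sqrt{\pi_z}\Psi_z$ and $\sqrt{\pi_z}\chi_z$. The density matrices $P^\dagger P$ and $P'^\dagger P'$ differ by at most $\varepsilon$ in Hilbert–Schmidt norm. Their difference has at most $\mathsf D$ positive eigenvalues, so their trace distance is at most $\sqrt{\mathsf D}\varepsilon$. Therefore
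$$\max_{\|A\|_{\rm op}\le1}\sum_z\pi_z\operatorname{Re}\langle\chi_z,A\Psi_z\rangle=\|PP'^\dagger\|_1=\sqrt{F(P^\dagger P,P'^\dagger P')}\ge1-\sqrt{\mathsf D}\varepsilon .$$
The contractions form a weakly compact convex set. By the minimax theorem, one contraction $A$ satisfies this bound for every $z$. Complete $A$ to a channel. ∎

Now fix $\delta\in(0,1/2]$ and $m=\lfloor(1-\delta)rn\rfloor$, and write $t=\langle w,z\rangle$. A kernel is called *positive* if it has the form $\langle v(w),v(z)\rangle$. Sums, products and exponentials of positive kernels are positive.

*Step 1: positive kernels for typical strings.* Write
$$\log f_j(z,w)=u_j(z)+\overline{u_j(w)}+\langle w,H_jz\rangle+g_j(z,w).$$
Here $g_j$ contains the terms of bidegree $(\alpha,\beta)$ with $\alpha,\beta\ge1$ and $\alpha+\beta\ge3$. By Cauchy's estimates, each such term has the form $\langle w^{\otimes\beta},g_{\beta\alpha}z^{\otimes\alpha}\rangle$ with $\|g_{\beta\alpha}\|_{\rm op}\le A_0^{\alpha+\beta}$ for a constant $A_0$.

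For points $z_i$ and coefficients $c_i$, put $v_\alpha=\sum_ic_iz_i^{\otimes\alpha}$ and $s=\sum_{\alpha\ge2}A_0^\alpha\|v_\alpha\|$. The quadratic form of the kernel $t^\alpha$ is $\|v_\alpha\|^2$. The quadratic form of $g_j$ has modulus at most
$$2A_0\|v_1\|s+s^2\le\frac{\delta}{4r}\|v_1\|^2+\Big(1+\frac{4rA_0^2}{\delta}\Big)\sum_{\alpha\ge2}(2A_0^2)^\alpha\|v_\alpha\|^2 .$$
Hence, for a constant $A$ independent of $\delta$, the kernel
$$g_j+\frac{\delta}{4r}\,t+\frac1\delta\sum_{\alpha\ge2}(At)^\alpha$$
is positive on a fixed neighborhood of zero. Define
$$\ell(t)=\frac{1+\delta/2}{r}\,t+\frac1\delta\sum_{\alpha\ge2}(At)^\alpha .$$

Call a string $\mathbf j=(j_1,\dots,j_m)$ *typical* if each empirical frequency is within $c_1\delta$ of $p_j$. Choose $c_1>0$ with $c_1\sum_j\|H_j\|_{\rm op}\le1/(4r)$. By Lemma C.2(3), a typical string satisfies
$$\sum_iH_{j_i}\ge-\frac{m(1+\delta/4)}{r}\,I .$$
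It follows that, for typical $\mathbf j$, there are vectors $v_{\mathbf j}(z)$ with
$$e^{m\ell(t)}\prod_if_{j_i}(z,w)=\langle v_{\mathbf j}(w),v_{\mathbf j}(z)\rangle .$$

*Step 2: purifying the target.* Regard $T(z)E_j^{1/2}$ as a vector in $\mathbb C^{d'}\otimes\mathbb C^{k'}$. Define
$$\eta(z)=\bigoplus_{\mathbf j\text{ typical}}\Big(\bigotimes_{i=1}^mT(z)E_{j_i}^{1/2}\Big)\otimes v_{\mathbf j}(z).$$
The direct sum is taken in the environment of the $m$ output systems. By Lemma C.2(2),
$$\langle\eta(w),\eta(z)\rangle=e^{m\ell(t)}\big(1-\Delta(z,w)\big),\qquad\Delta(z,w)=\sum_{\mathbf j\text{ atypical}}\prod_ip_{j_i}(z,w).$$

For $|z|,|w|\le\varrho$ with $\varrho$ small, we have $p_j(z,w)=p_j+O(\varrho)$. Since $p_j>0$, this gives $|p_j(z,w)|=\operatorname{Re}p_j(z,w)+O(\varrho^2)$. Hence $\sum_j|p_j(z,w)|\le1+M\varrho^2$.

Apply Hoeffding's inequality to the distribution proportional to $|p_j(z,w)|$. For $\varrho\le c_2\delta$ with $c_2$ small, it gives
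$$|\Delta|\le e^{Mm\varrho^2}\cdot2k'^2e^{-2m(c_1\delta-M\varrho)^2}\le Me^{-cn\delta^2}.\tag{C1}$$

At $z=z(x)$, the output marginal of $e^{-m\ell(|z|^2)/2}\eta(z)$ is the typical part of the expansion of $\sigma_x^{\otimes m}$ given by Lemma C.2(1). It is dominated by $\sigma_x^{\otimes m}$ and has trace $1-\Delta(z,z)$. After normalization, its fidelity with $\sigma_x^{\otimes m}$ is therefore at least $1-\Delta(z,z)$.

*Step 3: the remaining factor.* Write
$$\Xi(t)=(1+t)^ne^{-m\ell(t)}=e^{nh(t)}=\sum_{i\ge0}e_it^i,\qquad h(t)=\sum_{\alpha\ge1}h_\alpha t^\alpha .$$
Then $h_1\ge1-(1-\delta)(1+\delta/2)\ge\delta/2$, and $|h_\alpha|\le1+rA^\alpha/\delta$ for $\alpha\ge2$. So, for $t_0=c_3\delta^2$ with $c_3$ small,
$$\sum_{\alpha\ge2}\alpha|h_\alpha|t_0^{\alpha-1}\le h_1/2.\tag{C2}$$
Put $\kappa=nh_1t_0/2$, which is at least $c_3n\delta^3/4$.

We claim that $e_i\ge e_{i-1}/t_0>0$ for $1\le i\le\kappa$. We have $e_0=1$. If the claim holds below $i$, then $0<e_{i-\alpha}\le t_0^{\alpha-1}e_{i-1}$ for $1\le\alpha\le i$. The identity $\Xi'=nh'\Xi$ and Eq. (C2) give
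$$ie_i=n\sum_{\alpha=1}^i\alpha h_\alpha e_{i-\alpha}\ge\frac{nh_1}2e_{i-1}=\frac{\kappa}{t_0}e_{i-1},$$
which proves the claim.

Thus $\Xi_\kappa(t)=\sum_{i\le\kappa}e_it^i$ is a positive kernel. Write it as $\langle e(w),e(z)\rangle$.

By Eq. (C2), $|\Xi|\le e^{3\kappa}$ on the circle $|t|=t_0$. Cauchy's estimates then give
$$|\Xi(t)-\Xi_\kappa(t)|\le2e^{-\kappa}\qquad(|t|\le e^{-4}t_0).\tag{C3}$$
Equation (C2) also gives $h\ge0$ on $[0,t_0]$. Since $\ell$ has nonnegative coefficients, for $|z||w|\le t_0$ we have
$$|e^{m\ell(t)}|\le(1+|z||w|)^n\le(1+|z|^2)^{n/2}(1+|w|^2)^{n/2}.\tag{C4}$$

*Step 4: the local channel.* For $|z|\le c\delta$ with $c$ small, put
$$\Psi_z=\frac{(\psi+z)^{\otimes n}}{(1+|z|^2)^{n/2}},\qquad\chi_z=\frac{\eta(z)\otimes e(z)}{(1+|z|^2)^{n/2}} .$$
The inner products of the numerators differ by
$$e^{m\ell(t)}(1-\Delta)\Xi_\kappa-(1+t)^n=-\Delta\,(1+t)^n+e^{m\ell(t)}(1-\Delta)(\Xi_\kappa-\Xi).$$
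By Eqs. (C1), (C3) and (C4), the Gram kernels of $\Psi_z$ and $\chi_z$ differ by at most $\varepsilon=Me^{-cn\delta^3}$. We may assume $\varepsilon<1/2$, since otherwise the bound below is trivial. Normalizing $\chi_z$ at most doubles this difference.

The vectors $\Psi_z$ lie in the symmetric subspace, whose dimension is at most $(n+1)^{dk}$. Apply Lemma C.3 and trace out the environment. Together with Step 2 and the triangle inequality, this gives a channel $\Lambda$ with
$$1-F\big(\Lambda(\psi_x^{\otimes n}),\sigma_x^{\otimes m}\big)\le Mn^Me^{-cn\delta^3}\qquad(|x|\le c\delta).\tag{C5}$$

*Step 5: the covariant channel.* Let $\delta\in(0,1)$ and $m\le(1-\delta)rn$. Reserve $n_0=\lfloor\delta n/2\rfloor$ copies for estimation. Then $m\le(1-\delta/2)r(n-n_0)$.

Apply Eq. (C5) to $n-n_0$ copies with gap $\delta/2$, and discard any surplus outputs. Lemma A.5, with $\varrho$ proportional to $\delta$, adds an error of at most $Me^{-cn\delta^3}$. This proves Eq. (5). ∎

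## D. Derivations of other results in the main text

### 1. Proof of Proposition 3

Let $m=\lfloor\frac43(1-\delta)n\rfloor$ and $\epsilon=1-F_{n,m}$. Let $\psi_\theta$ and $\phi_\theta$ be the rotated input and target vectors. Their overlaps with the unrotated vectors are
$$\varphi(\theta)=\frac{1+e^{i\theta}}2,\qquad\tilde\varphi(\theta)=\frac{3+e^{i\theta}}4 .$$

A Stinespring isometry of an optimal channel maps $\psi_\theta^{\otimes n}$ to within $\sqrt\epsilon$ of a vector $\phi_\theta^{\otimes m}\otimes\eta_\theta$ with $\|\eta_\theta\|\le1$. Put
$$\Xi(\theta)=e^{-i\theta(n/2-m/4)}\,\varphi(\theta)^n/\tilde\varphi(\theta)^m .$$
Compare inner products and absorb the phase into $\eta_\theta$. For $\theta,\theta'\in[0,\delta^2]$, this gives
$$|\Xi(\theta-\theta')-\langle\eta_{\theta'},\eta_\theta\rangle|\le2\sqrt\epsilon\,e^{Mn\delta^4}.\tag{D1}$$

We show that the kernel $\Xi(\theta-\theta')$ fails to be positive by a definite amount. For small complex $s$, the cumulant expansion gives
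$$\log\Xi(-is)=n\Big[\frac{\delta s^2}8-\frac{(1-\delta)s^3}{48}+O(s^4)\Big]+O(s^2).$$
For small $\delta$, it follows that $\Xi(-4i\delta)\to\infty$ and $\Xi(-8i\delta)\to0$ as $n\to\infty$. Thus, for large $n$,
$$\Xi(0)-2\,\Xi(-4i\delta)+\Xi(-8i\delta)\le-1.\tag{D2}$$
The expansion also gives $S:=\sup_{|\theta|\le22\delta}|\Xi(\theta)|\le e^{Mn\delta^3}$ for large $n$.

Let $L_j$ be the Lagrange polynomials for the nodes $\theta_j=j\delta^2/J$, where $0\le j\le J$. Apply Hermite's remainder formula on the circle of radius $11\delta$. At points $|u|\le4\delta$, it bounds the interpolation error of a holomorphic function by $2^{-J}$ times its supremum on that circle. Using this in each variable,
$$\Big|\Xi(u-\bar v)-\sum_{j,l}L_j(u)\overline{L_l(v)}\,\Xi(\theta_j-\theta_l)\Big|\le3\cdot2^{-J}S\qquad(|u|,|v|\le4\delta).$$

Choose $J=\lceil M'n\delta^3\rceil$ with $M'$ large enough that $12\cdot2^{-J}S\le1/2$. Put $c_j=L_j(0)-L_j(-4i\delta)$. Equation (D2) gives
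$$\sum_{j,l}c_j\bar c_l\,\Xi(\theta_j-\theta_l)\le-\tfrac12 .$$
The same sum with $\langle\eta_{\theta_l},\eta_{\theta_j}\rangle$ in place of $\Xi(\theta_j-\theta_l)$ is nonnegative. Moreover, for $|u|\le4\delta$,
$$\sum_j|L_j(u)|\le\frac{(5\delta)^J(J/\delta^2)^J2^J}{J!}\le\Big(\frac{10e}\delta\Big)^J .$$
Equation (D1) now yields
$$\tfrac12\le8\,(10e/\delta)^{2J}\sqrt\epsilon\,e^{Mn\delta^4},$$
which is the claimed bound. ∎

### 2. Derivation of Eq. (6)

The target has one mode, in the vacuum. After a rotation of phase space, $K_\sigma=(1/\sqrt2,0)^\top$. With $t=2q-1$,
$$\mathcal Q^q_\rho=\frac{q(1-q)\lambda^2}{1-\lambda^2t^2},\qquad\mathcal Q^q[V]=\frac{q(1-q)V_{22}}{\det V-t^2},\qquad F(\Gamma_V,\Gamma_I)=\frac2{\sqrt{\det(I+V)}} .$$
At fixed $V_{22}$ and $\det V$, the fidelity is largest for diagonal $V$. So take $V=\operatorname{diag}(x,y)$.

Feasibility then reads $x\ge r/\lambda^2+\max\{0,1/y-r\}$, which already implies $xy\ge1$. The product $(1+x)(1+y)$ is smallest at
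$$y=\min\{1/r,\ (1+\nu r)^{-1/2}\}.$$
Substituting gives Eq. (6). ∎
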